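# A short proof of a corrected strong convergence theorem for Bregman projection algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 47H10, 65K10

**Keywords:** Split feasibility problem; Bregman projection; Halpern method; Strong convergence; Armijo line search

**Abstract.** Liu, Li and Tan stated that an inertial Halpern-type Bregman algorithm for the split feasibility problem converges strongly to the Bregman projection of the initial point onto the solution set. We show by two planar examples that this statement needs correction, and we give a short proof of a corrected theorem. Under their assumptions, and with inertial bound $\sigma<1$, the iterates converge to that projection if and only if the step sizes do not vanish away from feasibility. This condition is automatic if one of the two Bregman functions has a gradient that is Lipschitz on bounded sets. After a slight relaxation of the line search, it is automatic for all the functions they allow. The convergence proof consists of one recursion and one weak compactness argument. We also treat their hybrid algorithm, under the same step size condition and a restriction on the second starting point.

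## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C: Ax\in Q\}.$$

The basic method for the SFP is Byrne's CQ algorithm [2], whose step size depends on $\|A\|$. This dependence can be removed by explicit adaptive steps [3], by backtracking [4], or by Polyak's gradient method [5]. Strong convergence is usually obtained by adding a Halpern step [6] or a hybrid projection step [7].

Liu, Li and Tan [8] combined these devices with an inertial step, and replaced the squared norms by the Bregman distances of two functions $f$ and $g$. Their main result [8, Theorem 1] concerns the Halpern-type algorithm. Its proof first establishes boundedness and then separates a monotone case from a nonmonotone one. In each case it shows that several auxiliary sequences approach one another. It relies on Maingé's lemma [9] and on a two-step recursion lemma of Chbani and Riahi [10]. For Bregman–Halpern iterations without inertia, see also [11].

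For related algorithms, the two cases can be moved into a lemma on real sequences; see [12] and, in Euclidean spaces, [13]. The shortest approach known to us comes from the Hilbert space literature on split problems; see, e.g., [14]. It divides the residual by the Halpern parameter and absorbs it into the error term of Xu's recursion [15]. We borrow this device and ask: *can the whole convergence proof, with inertia and Bregman distances, be read off from a single inequality?*

It can, if the Halpern step is described by an exact identity in place of the usual subgradient estimate. The error term then compares two values of $D_f(\cdot,x_0)$, the function that the desired limit minimizes over $\Gamma$. This agrees with the classical view of anchoring as Tikhonov regularization; see [16]. The error term is visibly bounded above, which gives boundedness of the iterates. Its upper limit is nonpositive by weak lower semicontinuity, which gives convergence. We need neither the two cases nor asymptotic regularity, and the only lemma on real sequences has a three-line proof.

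However, **[8, Theorem 1] is false as printed**, so it cannot be proved verbatim. Our results, under the standing assumptions of [8], are the following.

(i) For every inertial bound $\sigma<1$, we characterize the infinite runs for which the conclusion of [8, Theorem 1] is true (Theorem 1(i)).

(ii) For $\sigma<1$, the conclusion holds for the unchanged algorithm if $\nabla f$ or $\nabla g$ is Lipschitz on bounded sets. With one extra term in the line search, it holds without any additional assumption on $f$ and $g$ (Theorem 1(ii)).

(iii) Neither restriction can be omitted. The printed theorem fails for each $\sigma\ge1$, even for quadratic $f$ and $g$. It also fails for each $\sigma\in(0,1)$, for suitable non-Lipschitz gradients (Examples 1 and 2).

Section 2 collects the tools. Section 3 contains the convergence proofs, including one for the hybrid algorithm of [8]. The examples are in Section 4, and Section 5 concludes.

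## 2. Preliminaries

Let $H$ be a real Hilbert space. For standard facts of convex analysis we refer to [17].

**Definition 1.** We call $f:H\to\mathbb R$ *admissible* if it is strongly convex with some modulus $\delta_f>0$, Legendre, and bounded and uniformly Fréchet differentiable on bounded sets. Its Bregman distance is
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

The gradient of an admissible function is uniformly continuous on bounded sets [18], and hence bounded on them. By strong convexity, $\nabla f$ is a bijection whose inverse $\nabla f^*$ is Lipschitz, and
$$\tfrac{\delta_f}{2}\|x-y\|^2\le D_f(x,y)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{2.1}$$
Expanding the definition gives the three point identity [19]:
$$D_f(w,x)=D_f(w,u)-D_f(x,u)+\langle\nabla f(u)-\nabla f(x),w-x\rangle. \tag{2.2}$$
Suppose that $\nabla f(x)=\lambda\nabla f(u)+(1-\lambda)\nabla f(v)$. When (2.2) is averaged over $u$ and $v$, the inner products cancel, leaving the known identity
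$$D_f(w,x)=\lambda\,[D_f(w,u)-D_f(x,u)]+(1-\lambda)\,[D_f(w,v)-D_f(x,v)]. \tag{2.3}$$

The Bregman projection $q=\Pi_K^fu$ onto a nonempty closed convex set $K$ is the unique minimizer of $D_f(\cdot,u)$ over $K$. Its optimality condition and (2.2) give, for all $w\in K$,
$$\langle\nabla f(u)-\nabla f(q),w-q\rangle\le0,\qquad D_f(w,q)+D_f(q,u)\le D_f(w,u). \tag{2.4}$$
In particular, $\Pi_K^f$ maps bounded sets to bounded sets.

The next lemma is a two-step form of Xu's lemma [15]. The version quoted in [8] from [10] allows weights up to $1/2$.

**Lemma 1.** *Let $0\le\beta_n\le\sigma<1$, $\lambda_n\in(0,1)$ and $\sum\lambda_n=\infty$. If two real sequences satisfy*
$$a_{n+1}\le(1-\lambda_n)[(1-\beta_n)a_n+\beta_na_{n-1}]+\lambda_nb_n,$$
*then $\limsup a_n\le\limsup b_n$.*

**Proof.** Subtracting a constant from both sequences, it suffices to show that $\limsup a_n\le0$ if $b_n\le0$ for all large $n$. Put $e_n:=\max\{0,\,a_n,\,(1-\sigma)a_n+\sigma a_{n-1}\}$. The square bracket is at most $e_n$, so $a_{n+1}\le(1-\lambda_n)e_n$ for large $n$. Since also $a_n\le e_n$, we get $e_{n+1}\le(1-(1-\sigma)\lambda_n)e_n$. Hence $e_n\to0$. □

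## 3. Algorithms and convergence analysis

### 3.1. The Halpern-type algorithm

The standing assumptions are those of [8].

- (A1) $A:H_1\to H_2$ is bounded and linear.
- (A2) $f:H_1\to\mathbb R$ is admissible.
- (A3) $g:H_2\to\mathbb R$ is admissible.
- (A4) $\Gamma\ne\emptyset$.
- (A5) $\eta_n\in(0,1)$ and $\eta_n\to0$.
- (A6) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

We merge the two constraints in a product space, as in [1,20]. Set
$$Bx:=(x,Ax),\qquad K:=C\times Q,\qquad h(u,v):=f(u)+g(v). \tag{3.1}$$
Then $h$ is admissible and $\Gamma=B^{-1}(K)$. For $y\in H_1$ and $\alpha>0$, define
$$q(y):=\Pi_K^h(By),\qquad G(y):=B^*\big(\nabla h(By)-\nabla h(q(y))\big),$$
$$z(y,\alpha):=\nabla f^*\big(\nabla f(y)-\alpha G(y)\big).$$
Since $q(y)=(\Pi_C^fy,\Pi_Q^gAy)$, we have
$$G(y)=\nabla f(y)-\nabla f(\Pi_C^fy)+A^*\big(\nabla g(Ay)-\nabla g(\Pi_Q^gAy)\big),$$
which is the direction used in [8]. The map $G$ is bounded on bounded sets.

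With $z=z(y,\alpha)$, the line search test [8, (3.3)] reads
$$\alpha D_h(Bz,By)\le\tau D_f(z,y). \tag{L}$$
As usual in backtracking, $z$ is recomputed for each trial step. We also consider the weaker test
$$\alpha\,[D_h(Bz,By)-D_h(q(y),By)]\le\tau D_f(z,y), \tag{L$'$}$$
which requires no further projection. An additive slack serves a similar purpose in Nesterov's universal gradient methods [21].

---

**Algorithm 1** (with test (L), this is [8, Algorithm 1])

**Step 1.** Choose $x_0,x_1\in H_1$, $\nu,\tau\in(0,1)$, $\sigma,\mu>0$, and one of the two tests. Put $n=1$.

**Step 2.** Let $\beta_n=\min\{\sigma,\eta_n/D_f(x_n,x_{n-1})\}$, with $\beta_n=\sigma$ if $x_n=x_{n-1}$, and
$$y_n=\nabla f^*\big((1-\beta_n)\nabla f(x_n)+\beta_n\nabla f(x_{n-1})\big).$$

**Step 3.** Let $\alpha_n$ be the first of $\mu,\mu\nu,\mu\nu^2,\dots$ that passes the test at $y_n$, and let $z_n=z(y_n,\alpha_n)$. Stop if $z_n=y_n$.

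**Step 4.** Let
$$x_{n+1}=\nabla f^*\big(\lambda_n\nabla f(x_0)+(1-\lambda_n)\nabla f(z_n)\big).$$
Increase $n$ by one and return to Step 2.

---

From now on,
$$F:=D_f(\cdot,x_0),\qquad p:=\Pi_\Gamma^fx_0,$$
so $p$ minimizes $F$ over $\Gamma$. By (2.1) and (2.4),
$$D_h(q(y),By)\le\langle\nabla h(By)-\nabla h(q(y)),By-q(y)\rangle\le\langle G(y),y-p\rangle. \tag{3.2}$$
If the algorithm stops, then $G(y_n)=0$, and (3.2) shows that $y_n\in\Gamma$.

For an infinite run with $\sigma<1$, convergence to $p$ will turn out to be equivalent to the following property.

- **(S)** $\operatorname{dist}(Bz_n,K)\to0$ along every subsequence on which $\alpha_n\to0$.

Property (S) is trivial if $\inf\alpha_n>0$. We shall derive it from a condition on the data alone.

- **(R)** The test is (L′), or the test is (L) and at least one of $\nabla f,\nabla g$ is Lipschitz on bounded sets.

The first lemma is a shortened form of the estimate in [8, Lemma 7].

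**Lemma 2.** *Assume (A1)–(A4). If $\alpha$ passes either test at $y$, and $z=z(y,\alpha)$, then*
$$D_f(p,z)\le D_f(p,y)-\alpha D_h(Bz,q(y)).$$

**Proof.** Write $q=q(y)$. Using (2.2), then (2.4), then (2.2) again, we obtain
$$\begin{aligned}
D_f(p,z)-D_f(p,y)+D_f(z,y)&=\alpha\langle\nabla h(By)-\nabla h(q),Bp-Bz\rangle\\
&\le\alpha\langle\nabla h(By)-\nabla h(q),q-Bz\rangle\\
&=\alpha\,[D_h(Bz,By)-D_h(q,By)]-\alpha D_h(Bz,q).
\end{aligned}$$
Under either test, the first term in the last line is at most $D_f(z,y)$. □

The second lemma concerns only the line search, and fills a gap in [8].

**Lemma 3.** *Assume (A1)–(A4) and (R). Then the line search terminates at every point, and (S) holds for every infinite run in which $\{y_n\}$ is bounded.*

**Proof.** We claim that if $\{u_k\}$ is bounded and steps $t_k\to0$ are rejected at $u_k$, then $Bu_k-q(u_k)\to0$. Put $v_k=z(u_k,t_k)$. Since $\{G(u_k)\}$ is bounded, $v_k-u_k\to0$.

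Rejection by (L′) gives $D_h(q(u_k),Bu_k)<D_h(Bv_k,Bu_k)\to0$, as claimed.

Rejection by (L) gives $v_k\ne u_k$ and, once $t_k\le\tau/2$, also $\frac\tau2D_f(v_k,u_k)<t_kD_g(Av_k,Au_k)$. By (2.1),
$$\frac{\|v_k-u_k\|}{t_k}\le\frac{4\|A\|}{\tau\delta_f}\,\|\nabla g(Av_k)-\nabla g(Au_k)\|\to0 .$$
If $\nabla g$ is Lipschitz on bounded sets, this inequality bounds $1/t_k$, so no such sequence exists. If $\nabla f$ is Lipschitz on bounded sets, it yields $G(u_k)=(\nabla f(u_k)-\nabla f(v_k))/t_k\to0$, and the claim follows from (3.2).

If all trial steps were rejected at $y$, the claim would give $G(y)=0$. But then $z(y,\mu)=y$ and $\mu$ passes the test. Finally, let $\alpha_n\to0$ along a subsequence. Along it, $\alpha_n/\nu$ is eventually a rejected step, so $By_n-q(y_n)\to0$. Since also $z_n-y_n\to0$ along it, (S) follows. □

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A6), and let $\sigma<1$.*

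*(i) An infinite sequence $\{x_n\}$ generated by Algorithm 1, with either test, converges strongly to $\Pi_\Gamma^fx_0$ if and only if (S) holds.*

*(ii) Under (R), Algorithm 1 is well defined, and it either stops at a solution or converges strongly to $\Pi_\Gamma^fx_0$.*

**Proof.** Let $a_n:=D_f(p,x_n)$. Identity (2.3), applied to Steps 4 and 2, gives
$$a_{n+1}=\lambda_n[F(p)-F(x_{n+1})]+(1-\lambda_n)[D_f(p,z_n)-D_f(x_{n+1},z_n)]$$
and $D_f(p,y_n)\le(1-\beta_n)a_n+\beta_na_{n-1}$. By Lemma 2, therefore,
$$a_{n+1}\le(1-\lambda_n)[(1-\beta_n)a_n+\beta_na_{n-1}]+\lambda_nb_n, \tag{3.3}$$
where
$$b_n:=F(p)-F(x_{n+1})-\frac{1-\lambda_n}{\lambda_n}\,r_n,\qquad r_n:=D_f(x_{n+1},z_n)+\alpha_nD_h(Bz_n,q(y_n)).$$
Since $b_n\le F(p)$, Lemma 1 shows that $\{a_n\}$ is bounded. Hence so are $\{x_n\}$ and $\{y_n\}$. By Lemma 3, it remains only to prove (i).

Assume (S). By Lemma 1 and (2.1), it suffices to show that $\limsup b_n\le0$. Suppose instead that $b_n\ge\varepsilon>0$ along a subsequence. Refine it so that $\alpha_n$ converges and $x_{n+1}\rightharpoonup\bar x$. Along this subsequence,
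$$F(x_{n+1})\le F(p)-\varepsilon,\qquad 0\le r_n\le\frac{\lambda_n}{1-\lambda_n}F(p)\to0 .$$
By (2.1), the second relation gives $z_n\rightharpoonup\bar x$ and $\alpha_n\operatorname{dist}(Bz_n,K)^2\to0$. Thus $\operatorname{dist}(Bz_n,K)\to0$, directly if $\lim\alpha_n>0$ and by (S) otherwise. The functions $\operatorname{dist}(B\,\cdot,K)$ and $F$ are convex and continuous, hence weakly lower semicontinuous. So $\bar x\in\Gamma$ and $F(\bar x)\le F(p)-\varepsilon$, contradicting the definition of $p$.

Conversely, if $x_n\to p$, then Step 4 and $\lambda_n\to0$ give $\nabla f(z_n)\to\nabla f(p)$. Hence $z_n\to p$, and (S) holds. □

**Remark 1.** The proof uses neither (A5) nor the formula for $\beta_n$. Any weights $\beta_n\in[0,\sigma]$ with $\sigma<1$ will do.

### 3.2. The hybrid projection algorithm

The same two lemmas apply to the second algorithm of [8]. In this subsection, replace (3.1) by
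$$B:=A,\qquad K:=Q,\qquad h:=g,$$
and interpret $q$, $G$, $z$, the tests and (S) accordingly. Inequality (3.2) and Lemmas 2 and 3 hold with unchanged proofs.

---

**Algorithm 2** (with test (L), this is [8, Algorithm 2])

Compute $y_n$, $\alpha_n$ and $z_n$ as in Algorithm 1, and let $c_n=\Pi_C^fz_n$. Stop if $c_n=y_n$. Otherwise let $x_{n+1}=\Pi_{C_n\cap Q_n}^fx_0$, where
$$C_n=\{w:D_f(w,c_n)\le D_f(w,y_n)\},\qquad Q_n=\{w:\langle\nabla f(x_0)-\nabla f(x_n),w-x_n\rangle\le0\}.$$

---

If the algorithm stops, then $y_n\in C$, and (2.4) gives $\langle G(y_n),y_n-p\rangle\le0$. So $y_n\in\Gamma$ by (3.2). The proof below follows the standard hybrid argument [7,22].

**Theorem 2.** *Assume (A1)–(A5) and $p\in Q_1$, which holds for instance if $x_1=x_0$. Then, for every $\sigma>0$, assertions (i) and (ii) of Theorem 1 hold for Algorithm 2.*

**Proof.** The sets $C_n$ and $Q_n$ are defined by affine inequalities. Lemma 2 and (2.4) give
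$$D_f(c_n,z_n)+\alpha_nD_g(Az_n,q(y_n))\le D_f(p,y_n)-D_f(p,c_n), \tag{3.4}$$
so $p\in C_n$. If $p\in Q_n$, then $x_{n+1}$ exists, $F(x_{n+1})\le F(p)$, and $p\in Q_{n+1}$ by (2.4). By induction, all the projections exist and $\{x_n\}$ is bounded. Then $\{y_n\}$ is bounded too, and Lemma 3 reduces (ii) to (i).

Since $x_{n+1}\in Q_n$, identity (2.2) gives
$$D_f(x_{n+1},x_n)\le F(x_{n+1})-F(x_n). \tag{3.5}$$
Summing shows that $x_{n+1}-x_n\to0$, and then $y_n-x_n\to0$ by Step 2. Since $x_{n+1}\in C_n$, (2.1) yields $c_n-x_{n+1}\to0$. The right side of (3.4) therefore tends to zero, so $z_n-c_n\to0$ and $\alpha_n\operatorname{dist}(Az_n,Q)^2\to0$.

Under (S), it follows that $\operatorname{dist}(Az_n,Q)\to0$, so every weak cluster point of $\{x_n\}$ lies in $\Gamma$. For $n\ge2$, (2.2) and $F(x_n)\le F(p)$ give
$$D_f(x_n,p)\le\langle\nabla f(x_0)-\nabla f(p),x_n-p\rangle .$$
The upper limit of the right side is nonpositive by (2.4), so $x_n\to p$. Conversely, $x_n\to p$ implies $z_n\to p$, and hence (S). □

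**Remark 2.** In [8, Theorem 2], the point $x_1$ is arbitrary, but the proof takes $Q_1=H_1$. By (3.5), no run with $F(x_1)>F(p)$ can converge to $p$.

## 4. Counterexamples

Both examples use Algorithm 1 with the original test (L), with $H_1=H_2=\mathbb R^2$ and $A=I$. Both satisfy all the hypotheses of [8, Theorem 1].

**Example 1** (failure for every $\sigma\ge1$). Take
$$f=g=\tfrac12\|\cdot\|^2,\quad C=Q=\mathbb R\times\{0\},\quad \mu=\tfrac14,\quad\tau=\tfrac12,\quad x_0=(0,0),\quad x_1=(1,\tfrac12).$$
Then $p=0$ and $G(a,b)=(0,2b)$. The step $\alpha_n=1/4$ is always accepted, and $z_n$ is $y_n$ with its second coordinate halved.

For the moment, prescribe $(\beta_n,\lambda_n)=(\frac12,\frac1{n+1})$ for odd $n$ and $(\beta_n,\lambda_n)=(1,2^{-n})$ for even $n$. Condition (A6) holds. The points $x_n=(s_n,t_n)$ stay in $[0,1]\times[0,\frac12]$ and satisfy
$$s_{2k+1}=(1-4^{-k})s_{2k-1},\qquad s_{2k+2}=\Big(1-\frac1{2k+2}\Big)\frac{s_{2k+1}+s_{2k}}2,\qquad 0<t_{n+1}\le\tfrac12\max\{t_n,t_{n-1}\}.$$
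Thus $t_n\to0$ and $s_{2k+1}\to\ell:=\prod_{k\ge1}(1-4^{-k})>0$. Moreover, $|s_{2k+2}-\ell|\le\frac12|s_{2k}-\ell|+o(1)$. Hence $x_n\to(\ell,0)\ne p$. The second coordinate of $y_n$ is positive, so the run never stops.

Now set $\eta_n:=\beta_nD_f(x_n,x_{n-1})$ if $x_n\ne x_{n-1}$. Otherwise $\beta_n$ has no effect, and we set $\eta_n:=2^{-n}$. Then (A5) holds, and for every $\sigma\ge1$ Algorithm 1 generates exactly this sequence.

**Example 2** (failure for every $\sigma\in(0,1)$). Define
$$\psi(r)=\int_0^r\min\{\max\{\xi,0\},1\}\,d\xi,\qquad\chi(r)=\int_0^r\xi\min\{\xi^2,1\}\,d\xi,$$
$$\Phi(s,t)=\chi(s)+\tfrac12t^2+\psi(t+\psi(s)).$$
The last term is convex because $\psi$ is convex and nondecreasing. Its gradient $\psi'(t+\psi(s))\,(\psi'(s),1)$ is a product of bounded Lipschitz functions. Thus $\Phi$ is strictly convex, grows quadratically, and has a Lipschitz gradient. By conjugate duality, $f:=\Phi^*$ is finite, continuously differentiable and strongly convex, hence admissible on $\mathbb R^2$. For $0\le s\le1$,
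$$\gamma(s):=\nabla f^*(s,0)=\big(\tfrac32s^3,\tfrac12s^2\big).$$
Take
$$g(a,b)=\tfrac12(a^2+b^2)+128|b|^{5/4},\qquad C=\mathbb R^2,\qquad Q=\{1\}\times\mathbb R,\qquad\mu=\tfrac18 .$$
Then $g$ is admissible, $\Pi_Q^g(a,b)=(1,b)$, and $G(a,b)=(a-1,0)$.

*The accepted steps are short.* Let $y=\gamma(v)$ with $0\le v\le1/64$, and let $0<\alpha\le\mu$. Then $z=z(y,\alpha)=\gamma(u)$, where $u=v+\alpha(1-\frac32v^3)\in(v,\frac14)$. By (2.1),
$$D_f(z,y)\le\tfrac32(u-v)(u^3-v^3)\le5u^2(u-v)^2 .$$
On $(0,u^2/2]$, the second derivative of $128b^{5/4}$ is at least $40u^{-3/2}$, so
$$D_g(z,y)\ge20u^{-3/2}\Big(\frac{u^2-v^2}2\Big)^2\ge5u^{1/2}(u-v)^2 .$$
If $\alpha$ passes (L), it follows that $u-v\le\alpha\le u^{3/2}\le u/2$. Therefore
$$v<u\le2v\qquad\text{and}\qquad u\le v+3v^{3/2}. \tag{4.1}$$
For $v>0$, the line search does terminate. Indeed, $g$ is $C^2$ near $y$, so $D_g(z,y)=O(D_f(z,y))$ as $\alpha\to0$.

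*The iterates return to the anchor.* Take $x_0=\gamma(0)=0$, $x_1=\gamma(1/81)$, $\lambda_n=7/(n+7)$, any $\sigma,\nu,\tau\in(0,1)$, and any $\{\eta_n\}$ satisfying (A5). We show by induction that $x_n=\gamma(s_n)$ with $0<s_n\le(n+8)^{-2}$ for $n\ge1$.

Suppose that this holds up to $n$, and put $m=n+7$. Then $y_n=\gamma(v_n)$ with $0<v_n\le m^{-2}$. So the line search terminates, and $z_n=\gamma(u_n)\ne y_n$. By Step 4 and (4.1),
$$0<s_{n+1}=(1-\lambda_n)u_n\le\Big(1-\frac7m\Big)\Big(1+\frac3m\Big)\frac1{m^2}\le\Big(1-\frac4m\Big)\frac1{m^2}\le\frac1{(m+2)^2}.$$
The algorithm thus generates an infinite sequence converging to $0\notin\Gamma$.

**Remark 3.** The examples locate the gaps in [8]. The recursion lemma used there requires inertial weights at most $1/2$, whereas $\sigma>0$ is arbitrary. The passage from (3.26) to (3.29) there drops the factor $\alpha_n$, which may tend to zero. Finally, the proof of [8, Lemma 5] keeps the trial point fixed while the step varies. By (4.1), backtracking with (L) never terminates at $y=0$ in Example 2.

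## 5. Conclusion

An exact identity for the Halpern step reduces the analysis of the algorithm of Liu, Li and Tan to the single recursion (3.3). Under their assumptions and for $\sigma<1$, an infinite run converges strongly to $\Pi_\Gamma^fx_0$ exactly when (S) holds. The original line search guarantees (S) if one of the two gradients is Lipschitz on bounded sets, and the relaxed test (L′) guarantees it for all admissible $f$ and $g$. The examples show that the range $\sigma<1$ cannot be enlarged, and that the original line search alone does not ensure convergence.
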